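# Jacobian smoothing without a line search: a polynomial iteration bound for symmetric monotone linear complementarity problems, and a nonlinear extension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Jacobian smoothing method for the Kanzow–Kleinmichel family with unit steps and a geometric sequence of smoothing parameters fixed in advance. Consider a linear complementarity problem of order $n$ with a symmetric positive semidefinite matrix and a known bound on one solution. We prove that, after the data are multiplied by a suitable positive constant, the method reaches relative accuracy $\varepsilon$ in $O(n\ln^2(2n/\varepsilon))$ iterations. This holds for every member of the family, including the Fischer–Burmeister function, without nonsingularity, uniqueness or strict complementarity. More generally, with suitable problem-dependent parameters, the residual converges linearly to zero from any positive starting point. This last result extends to gradients of quasi-self-concordant convex functions with bounded Hessian, provided that the solution set is nonempty and bounded.

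**Keywords:** complementarity problem; Jacobian smoothing; Fischer–Burmeister function; global convergence; iteration complexity.

## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the Nonlinear Complementarity Problem (NCP) asks for a vector $x$ such that

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

It is called linear when $F(x)=Mx+q$. When $F$ is the gradient of a convex function, (1) describes the minimizers of that function on the nonnegative orthant. This case includes obstacle problems, frictionless contact and nonnegative least squares; see [1] for applications of (1).

Kanzow and Kleinmichel [2] introduced the complementarity functions

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4),$$

among which $\varphi_2$ is the Fischer–Burmeister function. Problem (1) is equivalent to the nonsmooth system $\Phi_\lambda(x)=0$, where $\Phi_\lambda$ has components $\varphi_\lambda(x_i,F_i(x))$.

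A *Jacobian smoothing* method [3, 4] keeps the right-hand side of the Newton equation for this system and smooths only its matrix. Arenas, Martínez and Pérez [5] proposed its simplest form. With

$$\varphi_{\lambda\mu}(a,b)=\sqrt{(a-b)^2+\lambda ab+(4-\lambda)\mu}-a-b$$

and the corresponding map $\Phi_{\lambda\mu}$, they fix a sequence $\mu_k\to0$ and iterate

$$x_{k+1}=x_k-\Phi_{\lambda\mu_k}'(x_k)^{-1}\Phi_\lambda(x_k). \tag{2}$$

They treat (2) as a local method and test it with geometric sequences. They leave open its globalization and the choice of $\lambda$ and $\{\mu_k\}$.

The global methods in [3, 4], and the extension of [4] to this family in [6], control the step with a merit function and tie $\mu_k$ to the residual. We know of no published polynomial iteration bound for a Jacobian smoothing method.

More is known when the right-hand side is smoothed too. Burke and Xu [7] proved global linear convergence with a problem-dependent rate, and Hotta, Inaba and Yoshise [8] obtained a bound polynomial in $1/\varepsilon$. Xu and Burke [9] gave a polynomial method whose iterates remain interior. Recently, Dai, Diao, Liu and Zhang [10] proved a polynomial bound for a path-following smoothing Newton method in symmetric cone programming. These methods steer their iterates towards a path, whereas (2) contains no centering term.

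In this paper we show that, for a large class of problems, (2) needs no line search. It is enough to replace $F$ by $\gamma F$ for a small constant $\gamma>0$, which does not change (1), and to let $\mu_k$ decrease slowly. For every $\lambda\in(0,4)$ we prove the following, in exact arithmetic.

- For a linear problem with $M$ symmetric positive semidefinite and a known bound on one solution, $O(n\ln^2(2n/\varepsilon))$ iterations give relative accuracy $\varepsilon$. The constant depends only on $\lambda$. For normalized data, $\gamma$ is inversely polynomial in $n$ and $\ln(1/\varepsilon)$ (Corollary 4.1). Nonsymmetric monotone linear problems are solved approximately through a symmetric problem of order $2n$ (Corollary 4.2).
- For a solvable symmetric monotone linear problem and any positive starting point, there are parameters for which the residual converges linearly to zero. The same holds for gradients of quasi-self-concordant convex functions with bounded Hessian and a nonempty bounded solution set (Theorem 3.7).
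- If the solution is also strictly complementary and regular, that same run converges $q$-superlinearly (Corollary 4.3).

Our bound is weaker than the $O(\sqrt n\ln(1/\varepsilon))$ bound of path-following interior-point methods [11]. It has the same order as that of the primal-dual affine scaling method of Monteiro, Adler and Resende [12], which also has no centering term.

The proof rests on one observation. On components with $x_i\gg\sqrt\mu$, smoothing the Jacobian essentially adds $\mu/x_i^2$ to the diagonal of $F'(x)$. There, (2) is close to a linearized proximal step for the Burg entropy [13, 14], a relative of Dikin's affine scaling step [15, 16]. After rescaling, a component can leave this regime only if it vanishes at every solution, and then the iteration contracts it. We combine both regimes in one potential, modelled on the usual sum of objective gap and Bregman distance [14]. Nonlinearity is handled with the Hessian comparison of Bach [17]; see also [18].

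Section 2 describes the two regimes for one component. Section 3 states the algorithm and proves the main theorem. Section 4 derives the iteration bounds and the local rate, and Section 5 contains final remarks.

## 2. Two regimes of the smoothed complementarity functions

In this section we study one row of the linear system in (2). Throughout the paper $\lambda\in(0,4)$ is fixed and $\sigma=1-\lambda/4$. The letters $C$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on $\lambda$. The Euclidean norm is $\|\cdot\|$.

For $(a,b)\in\mathbb R^2$ and $\mu>0$, put $\nu=\sqrt\mu$ and

$$z=a+b,\qquad \alpha=z-2\sigma b,\qquad G=\sqrt{z^2-4\sigma ab},\qquad G_\mu=\sqrt{G^2+4\sigma\mu},$$

$$\tau=\frac{z-G}{2\sigma},\qquad s=\frac{G_\mu-z}{2\sigma}.$$

Thus $\varphi_\lambda=-2\sigma\tau$, $\varphi_{\lambda\mu}=2\sigma s$ and $G\le|a|+|b|$. Direct expansion gives

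$$G_\mu^2-\alpha^2=4\sigma\big(\mu+(1-\sigma)b^2\big),\qquad b+s=\frac{G_\mu-\alpha}{2\sigma},\qquad (a+s)(b+s)=\mu+(1-\sigma)s^2. \tag{3}$$

In particular, $a+s$ and $b+s$ are positive. Moreover,

$$\nabla\varphi_{\lambda\mu}(a,b)=-\frac{2\sigma}{G_\mu}\,(b+s,\ a+s)^T. \tag{4}$$

Our first lemma solves the linearized equation for the increment of $a$.

**Lemma 2.1.** *Suppose that $a>0$ or $b>0$. Then $z+G>0$ and $\tau=2ab/(z+G)$. Define*

$$p=\frac{2aG_\mu}{(z+G)(b+s)},\qquad \pi=\frac{a+s}{b+s},\qquad w=p-\pi.$$

*The equation $\nabla\varphi_{\lambda\mu}(a,b)^T(h,v)^T=-\varphi_\lambda(a,b)$ is equivalent to*

$$h=-pb-\pi v=-p(b+v)+wv. \tag{5}$$

*Furthermore,*

$$w=\frac1{b+s}\Big(\frac{2\sigma a}{z+G}(2s+\tau)-s\Big), \tag{6}$$

$$\sqrt\pi\le\frac{|a|}{\nu}+C,\qquad \frac{|pb|}{\sqrt\pi}\le\frac{(G+2\nu)|\tau|}{\nu}. \tag{7}$$

*Proof.* If $z\le0$, then $ab<0$ and $G>|z|$. Hence $z+G>0$ in all cases, and $z^2-G^2=4\sigma ab$ gives the formula for $\tau$. By (4), the equation reads $(b+s)h+(a+s)v=-G_\mu\tau$, which is (5).

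The identity $2G_\mu-z-G=2\sigma(2s+\tau)$ gives (6). By (3),

$$\sqrt\pi=\frac{a+s}{\sqrt{\mu+(1-\sigma)s^2}},\qquad \frac{pb}{\sqrt\pi}=\frac{G_\mu\tau}{\sqrt{\mu+(1-\sigma)s^2}}.$$

Since $G_\mu\le G+2\nu$, we obtain (7). □

In the first regime, $a$ is large and $b$ is small compared with $\nu$.

**Lemma 2.2.** *Let $\theta>0$ be sufficiently small, depending only on $\lambda$. If $a\ge\nu/\sqrt\theta$ and $|b|\le\sqrt\theta\,\nu$, then*

$$p=\frac{a^2}{\mu}\big(1+O(\theta)\big),\qquad \pi=\frac{a^2}{\mu}\big(1+O(\theta)\big),\qquad |w|\le\frac{Ca}{\nu}.$$

*Proof.* The ratios $|b|/a$, $\mu/a^2$ and $b^2/\mu$ are at most $\theta$. Hence $z$, $\alpha$, $G$ and $G_\mu$ all equal $a(1+O(\theta))$. By (3),

$$b+s=\frac{2(\mu+(1-\sigma)b^2)}{G_\mu+\alpha}=\frac\mu a\big(1+O(\theta)\big).$$

Thus $|s|\le|b|+2\mu/a\le\min\{3\theta a,\nu\}$, and the formulas for $p$ and $\pi$ follow. Also $|\tau|\le2|b|\le\nu$, so (6) gives $|w|\le C\nu a/\mu$. □

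In the second regime, $b$ is positive and $|ab|$ is small compared with $\mu$. When $v=0$, the step then multiplies $a$ by a factor $1-t$ of modulus less than one.

**Lemma 2.3.** *There are $\eta_0,\kappa\in(0,1)$, depending only on $\lambda$, with the following property. Suppose that $b>0$, $a\ge-128b$ and $|a|b\le\eta_0\mu$. Put*

$$t=\frac{2bG_\mu}{(z+G)(b+s)},$$

*so that $pb=ta$. Then:*

1. *$\kappa|a|b/\mu\le t\le2-\kappa$.*
2. *If $|a|\le128b$, then $t\ge\kappa$. If $a\ge32b$, then $t\le1/4$.*
3. *$|w|\le C$, $\ b|w|\le C\nu$ and $(pb)^2/\pi\le C|a|b$.*

*Proof.* By (3), $t=t_1t_2$, where

$$t_1=\frac{4\sigma b}{z+G},\qquad t_2=\frac1{1-\alpha/G_\mu}\ge\frac12.$$

For $a\ne0$ we have $t_1=-\varphi_\lambda(a,b)/a$. The function $\varphi_\lambda(\cdot,b)$ is convex and vanishes at $0$. Therefore $t_1$ is nonincreasing in $a$, and it equals $2\sigma$ at $a=0$.

Let $\ell=\big(4\sigma(\mu+(1-\sigma)b^2)\big)^{1/2}$. Then

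$$t_2=j(\alpha/\ell),\qquad j(u)=1+u^2+u\sqrt{1+u^2}.$$

*Lower bounds.* If $|a|\le128b$, then $t\ge t_1/2\ge c$, and $|a|b/\mu\le1$. If $a>128b$, then $b^2\le\mu$, $\ell^2\le8\mu$, $\alpha\ge a/2$ and $t_1\ge\sigma b/a$. Hence $t\ge t_1\alpha^2/\ell^2\ge\sigma ab/(32\mu)$.

*Upper bounds for $a\ge0$.* Write $\alpha/\ell=u_0+a/\ell$, where $u_0=(1-2\sigma)b/\ell$. We have $|u_0|\le C$ and $|j'(u)|\le C(1+|u|)$. At $a=0$, the ratio $\alpha/G_\mu$ is at most $\max\{0,1-2\sigma\}$. Consequently,

$$t_2\le\max\Big\{1,\frac1{2\sigma}\Big\}+C\Big(\frac a\nu+\frac{a^2}{\mu}\Big).$$

Using $t_1\le\min\{2\sigma,4\sigma b/z\}$ and $ab/z\le\sqrt{ab}$, we get

$$t\le\min\big\{\max\{1,2\sigma\},\ 4b/z\big\}+C\sqrt{\eta_0}.$$

Both upper bounds follow if $\eta_0$ and $\kappa$ are small enough.

*Upper bound for $a<0$.* If $\alpha>0$, then $t_2\le1/(1-\alpha/G)=1/|\partial_a\varphi_\lambda(a,b)|$. Convexity gives $t_1\le|\partial_a\varphi_\lambda(a,b)|$, so $t\le1$. If $\alpha\le0$, then $t_2\le1$, and monotonicity of $t_1$ gives

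$$t\le\frac{\sqrt{129^2-128\lambda}+127}{128}<2.$$

*Part 3.* By homogeneity and compactness, $z+G\ge c(|a|+b)$ on the cone $b\ge0$, $a\ge-128b$. Hence

$$|\tau|\le C\min\{|a|,b\}\le C\sqrt{|a|b}\le C\nu,\qquad G|\tau|\le C|a|b.$$

With (7), this proves the last inequality. Since $ab\le\mu$, we have $s\ge0$. Also $s=(G_\mu-G)/(2\sigma)-\tau\le C\nu$. Finally, (6) gives $|w|\le C(s+|\tau|)/(b+s)$, which implies the other two inequalities. □

## 3. Algorithm and global convergence theory

The method is Algorithm 3.1 of [5], applied to $\gamma F$ with a geometric sequence of smoothing parameters.

**Algorithm 3.1.** Given $x_0\in\mathbb R^n$, $\lambda\in(0,4)$ and positive numbers $\gamma,\theta,\mu_0$, form $\Phi_\lambda$ and $\Phi_{\lambda\mu}$ with $\gamma F$ in place of $F$. For $k=0,1,\dots$, compute

$$\Phi'_{\lambda\mu_k}(x_k)h_k=-\Phi_\lambda(x_k),\qquad x_{k+1}=x_k+h_k,\qquad \mu_{k+1}=\frac{\mu_k}{1+\theta}.$$

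We work under the following hypotheses.

**H1.** $F=\nabla f$ for a convex function $f\in C^2(\mathbb R^n)$, there is $\Lambda>0$ with $\|F'(x)\|\le\Lambda$ for all $x$, and the solution set $\mathcal S$ of (1) is nonempty.

**H2.** There is $\omega\ge0$ such that $F'(x+h)\preceq e^{\omega\|h\|_\infty}F'(x)$ for all $x$ and $h$.

**H3.** Either $\omega=0$ or $\mathcal S$ is bounded.

Hypothesis H2 is quasi-self-concordance. The case $\omega=0$ is exactly that of a solvable linear problem with a symmetric positive semidefinite matrix. H2 also holds for strongly convex functions with Lipschitz Hessian and for sums of logistic losses [17].

Under H1 the algorithm is always well defined. Indeed, by (4), its matrix is a nonsingular diagonal matrix times the sum of $\gamma F'(x_k)$ and a positive diagonal matrix.

Let $x^*\in\mathcal S$, $f_*=f(x^*)$ and $y^*=F(x^*)$. The iterates may leave the orthant, so we measure their error by

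$$E(x)=B(x)+\sum_i y_i^*|x_i|,\qquad\text{where}\quad B(x)=f(x)-f_*-(y^*)^Tx.$$

For $x\ge0$ we have $E(x)=f(x)-f_*$. We also use the closed convex sets

$$\mathcal X(\varepsilon)=\{x:\ E(x)\le\varepsilon,\ \ x_i\ge0\text{ whenever }y_i^*=0\}.$$

The next lemma collects standard consequences of the hypotheses.

**Lemma 3.2.** *Under H1 and H2, $y^*$ does not depend on $x^*$, and $\mathcal X(0)=\mathcal S$. For all $x$ and $h$,*

$$\|F(x)-y^*\|^2\le2\Lambda B(x), \tag{8}$$

$$f(x+h)\le f(x)+F(x)^Th+\tfrac34\,h^TF'(x)h\qquad\text{if }\omega\|h\|_\infty\le1, \tag{9}$$

$$f(x+h)\ge f(x)+F(x)^Th+\frac{h^TF'(x)h}{2+\omega\|h\|_\infty}. \tag{10}$$

*Proof.* Since $(y^*)^Tx^*=0$, inequality (8) is the usual bound for convex functions with Lipschitz gradient [19, Theorem 2.1.5]. If $u\in\mathcal S$, then $B(u)=-(y^*)^Tu\le0$, so $F(u)=y^*$. A point of $\mathcal X(0)$ is nonnegative and has value $f_*$, and conversely.

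Inequalities (9) and (10) follow from Taylor's formula, H2 and

$$\int_0^1(1-u)e^u\,du=e-2<\frac34,\qquad \int_0^1(1-u)e^{-\beta u}\,du\ge\frac1{2+\beta}\quad(\beta\ge0).\qquad\square$$

In Lemmas 3.3–3.5 we analyze one iteration. There we assume H1 and H2, and we suppose that $F$ has already been rescaled, so that $\gamma=1$. We fix $\Omega\ge1$ and assume

$$\eta=\eta_1/\Omega^2,\qquad 0<\theta\le\eta,\qquad \Lambda\le\theta^4. \tag{11}$$

Here $\eta_1>0$ is a sufficiently small constant depending only on $\lambda$. The constants $C$ and $c$ do not depend on $\eta_1$.

An index $i$ is *active* for $\mu$ if $y_i^*\ge\theta^{7/4}\sqrt\mu$, and *free* otherwise. An active index stays active when $\mu$ decreases. We call $(x,\mu)$ *admissible* if

$$E(x)\le\eta\mu,\qquad \omega\max\{\|x\|_\infty,\sqrt\mu\}\le\Omega-1, \tag{12}$$

$$x_i\ge\sqrt{\mu/\theta}\ \text{ for free }i,\qquad x_i\ge-64y_i^*\ \text{ for active }i. \tag{13}$$

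For such a pair, let $h$ be the step of the algorithm, and write

$$x'=x+h,\qquad \mu'=\frac{\mu}{1+\theta},\qquad b=F(x),\qquad d=b-y^*,\qquad v=F'(x)h,\qquad Q=h^Tv.$$

Let $p_i,\pi_i,w_i,t_i$ be the quantities of Section 2 at $(x_i,b_i)$. By H1, (8) and (11),

$$\|v\|^2\le\theta^4Q,\qquad \|d\|\le\theta^2\nu. \tag{14}$$

For a free index, $|b_i|\le2\theta^{7/4}\nu$, so Lemma 2.2 applies. For an active index, $|d_i|\le\theta^{1/4}y_i^*$. Hence $y_i^*/2\le b_i\le2y_i^*$, $x_i\ge-128b_i$ and $|x_i|b_i\le2\eta\mu$, so Lemma 2.3 applies.

We first show that the full step is automatically short.

**Lemma 3.3.** *If $(x,\mu)$ is admissible, then $\omega\|h\|_\infty\le1$ and $\|v\|\le\theta^2\nu$. Moreover, $|h_i|\le x_i/2$ for every free index.*

*Proof.* Put $E=E(x)$ and $N=\big(\sum_ih_i^2/\pi_i+Q\big)^{1/2}$. Multiplying (5) by $h_i/\pi_i$ and summing gives

$$N^2=-d^Th+\sum_i\frac{\beta_ih_i}{\sqrt{\pi_i}},\qquad \beta_i=\sqrt{\pi_i}\,d_i-\frac{p_ib_i}{\sqrt{\pi_i}}. \tag{15}$$

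For a free index, $\beta_i=-\sqrt{\pi_i}\,y_i^*-w_ib_i/\sqrt{\pi_i}$. Lemma 2.2 and $x_i\ge\nu$ give

$$|\beta_i|\le C\big(x_iy_i^*/\nu+|d_i|\big).$$

For an active index, (7), Lemma 2.3 and $|d_i|\le y_i^*$ give

$$|\beta_i|\le C\Big(|x_i|y_i^*/\nu+|d_i|+\sqrt{|x_i|y_i^*}\Big).$$

Since $|x_i|y_i^*\le\mu$, in both cases $\beta_i^2\le C(|x_i|y_i^*+d_i^2)$. By (8), $\|\beta\|^2\le CE$.

Next, let $\delta=1/\max\{1,\omega\|h\|_\infty\}$. By (8) and (9),

$$0\le B(x+\delta h)\le E+\delta\,d^Th+\tfrac34\delta^2Q.$$

Therefore $-d^Th\le E(1+\omega\|h\|_\infty)+\frac34Q$. From (7) and (12),

$$\omega\|h\|_\infty\le C\Omega N/\nu,\qquad \Omega\sqrt E/\nu\le\sqrt{\eta_1}. \tag{16}$$

Substitution in (15) yields $N^2/4\le E+CN\sqrt E$. Hence $N^2\le CE$.

Now (16) gives $\omega\|h\|_\infty\le C\sqrt{\eta_1}\le1$. Also $Q\le C\eta\mu\le\mu$, so (14) bounds $v$. Finally, for a free index, $h_i^2/x_i^2\le\pi_iN^2/x_i^2\le C\eta\le1/4$. □

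To measure the progress of the step, define

$$g_i=\begin{cases}x_i(b_i+v_i)/\mu,& i\text{ free},\\[2pt] |x_i|y_i^*/\mu,& i\text{ active},\end{cases}\qquad\quad Z=\Big(\|g\|^2+\frac Q\mu\Big)^{1/2}.$$

For a free index, (5) and Lemma 2.2 show that the relative step $r_i=h_i/x_i$ satisfies

$$|r_i+g_i|\le C\theta|g_i|+C|v_i|/\nu. \tag{17}$$

The next lemma shows that (13) persists and that $E$ decreases, up to a small error.

**Lemma 3.4.** *Let $(x,\mu)$ be admissible, with at most $m$ active indices. Then $(x',\mu')$ satisfies (13), and*

$$\frac{E(x')-E(x)}{\mu}\le-cZ^2+Cm\theta^4. \tag{18}$$

*Proof.* By Lemma 3.3 and (9),

$$E(x')-E(x)\le\sum_i\Delta_i-\frac Q4,\qquad \Delta_i=(d_i+v_i)h_i+y_i^*(|x_i'|-|x_i|).$$

*Free indices.* If $x_i\ge2\nu/\sqrt\theta$, then $x_i'\ge x_i/2\ge\nu/\sqrt\theta$. Otherwise $|g_i|\le6\theta^{5/4}$, and (17) gives $|r_i|\le C\theta^{5/4}\le\theta/4$. Since $\sqrt{\mu'}\le(1-\theta/4)\nu$, in both cases

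$$x_i'\ge\sqrt{\mu'/\theta}>0.$$

This proves (13) for $i$, whether or not it becomes active. Moreover, by (17),

$$\Delta_i=\mu g_ir_i\le-\tfrac12\mu g_i^2+Cv_i^2.$$

*Active indices.* Here $|d_i|,|v_i|\le\theta^{1/4}y_i^*$. By (5),

$$x_i'=(1-\tilde t_i)x_i+w_iv_i,\qquad \tilde t_i=t_i(1+v_i/b_i).$$

Lemma 2.3 gives

$$t_i/2\le\tilde t_i\le\min\{2t_i,\ 2-\kappa/2\},\qquad |w_iv_i|\le C\theta^{1/4}y_i^*.$$

If $x_i\ge64y_i^*$, then $\tilde t_i\le1/2$ and $x_i'>0$. Otherwise $|x_i|\le64y_i^*$ and $|1-\tilde t_i|\le1-\kappa/2$, so $|x_i'|\le64y_i^*$. This proves (13) for $i$.

In both cases $|1-\tilde t_i|\le1-\kappa\tilde t_i/4$ and $\tilde t_i\ge\kappa g_i/4$. Consequently,

$$\Delta_i\le-\Big(\frac\kappa4-2\theta^{1/4}\Big)\tilde t_i\,y_i^*|x_i|+2y_i^*|w_iv_i|\le-c\mu g_i^2+C\nu|v_i|.$$

By (14), the error terms of all indices add up to at most

$$C\theta^4Q+C\nu\sqrt{m\theta^4Q}\le Q/8+Cm\theta^4\mu.$$

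This proves (18). □

Descent alone does not show that $E$ keeps pace with $\mu$. For this we add a measure of distance to a solution. Let

$$\psi(\xi)=\xi-1-\ln\xi,\qquad\psi(0)=+\infty.$$

Given $x^*\in\mathcal S$, put $\xi_i=x_i^*/x_i$, with $\xi_i=0$ when $x_i^*=0$. For a set $J$ containing every index with $x_i^*=0$, define

$$V(x)=\sum_{i\in J}\xi_i+\sum_{i\notin J}\psi(\xi_i),\qquad \mathcal H(x,\mu)=\frac{E(x)}\mu+2\theta V(x).$$

An index with $x_i^*>0$ has $y_i^*=0$ and is always free. Thus $V$ is finite and nonnegative under (13), and all active indices belong to $J$.

**Lemma 3.5.** *Let $(x,\mu)$ be admissible, $\omega\|x^*\|_\infty\le\Omega-1$ and $m=|J|$. If $\mathcal H(x,\mu)\le\eta$, then*

$$\mathcal H(x',\mu')\le\mathcal H(x,\mu)-\theta\,\frac{E(x)}{\mu}+C(m+1)\theta^2. \tag{19}$$

*Proof.* Let $Y=\big((x-x^*)^TF'(x)(x-x^*)\big)^{1/2}$. By (10),

$$B(x)\le d^T(x-x^*)-\frac{Y^2}{2\Omega}.$$

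Also $|v^T(x-x^*)|\le Y\sqrt Q\le Y^2/(2\Omega)+\Omega Q/2$. Hence

$$E(x)\le\sum_i\big[(d_i+v_i)(x_i-x_i^*)+y_i^*|x_i|\big]+\frac{\Omega Q}2.$$

The bracket equals $\mu g_i(1-\xi_i)$ for a free index and is at most $2\mu g_i$ for an active one. Put $\chi_i=\xi_i$ for $i\in J$ and $\chi_i=\xi_i-1$ otherwise. Then $\chi$ vanishes on the active indices, and

$$\frac{E(x)}\mu\le2\sqrt m\,Z-\chi^Tg+\frac\Omega2Z^2. \tag{20}$$

For a free index, the step replaces $\xi_i$ by $\xi_i/(1+r_i)$, where $|r_i|\le1/2$. Using $1/(1+r)\le1-r+2r^2$ and $\ln(1+r)\le r$, we obtain

$$V(x')-V(x)\le\sum_{i\text{ free}}\big(-\chi_ir_i+2\xi_ir_i^2\big).$$

The elementary inequality $(\xi-1)^2\le C(\psi(\xi)+\psi(\xi)^2)$ shows that $\|\chi\|$ and $\max_i\xi_i$ are at most $C(1+V(x))$. By (14) and (17), the vector $(r_i+g_i)_{i\text{ free}}$ has norm at most $C\theta Z$. Therefore

$$V(x')-V(x)\le\chi^Tg+C(1+V(x))(\theta Z+Z^2). \tag{21}$$

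Add (20) and (21), so that $\chi^Tg$ cancels, and multiply by $2\theta$. Since $\theta(1+V(x))\le2\eta_1$ and $\theta\Omega\le\eta_1$, we find

$$2\theta\big(V(x')-V(x)\big)\le-2\theta\frac{E(x)}\mu+C\theta(\sqrt m+1)Z+C\eta_1Z^2.$$

On the other hand, (18) gives

$$\frac{E(x')}{\mu'}\le(1+\theta)\frac{E(x)}\mu-cZ^2+Cm\theta^4.$$

Add these two inequalities. For small $\eta_1$, the terms containing $Z$ total at most

$$C\theta(\sqrt m+1)Z-\tfrac c2Z^2\le C(m+1)\theta^2.$$

This proves (19). □

The error in (19) accumulates over time. To continue indefinitely, we will change the reference solution once the iterates are close to $\mathcal S$. Suppose that $x_i>0$ whenever $y_i^*=0$, and define

$$W(x)=\min_{u\in\mathcal S}\ \sum_{i:\,y_i^*=0}\frac{u_i}{x_i}.$$

The minimum exists because $\mathcal S$ is closed and the sum is coercive on it.

**Lemma 3.6.** *Under H1–H3, $\sup_{x\in\mathcal X(\varepsilon)}\operatorname{dist}(x,\mathcal S)\to0$ as $\varepsilon\downarrow0$. There is $\varepsilon_*>0$ such that $W(x)\le4n$ at every $x\in\mathcal X(\varepsilon_*)$ where $W$ is defined. If $\mathcal S$ is bounded, so is every $\mathcal X(\varepsilon)$.*

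*Proof.* Suppose first that $\mathcal S$ is bounded. The sets $\mathcal X(\varepsilon)$ are sublevel sets of one closed convex function, and $\mathcal X(0)=\mathcal S$. Hence they are compact, and every neighborhood of $\mathcal S$ contains one of them. One such neighborhood is the union, over $u\in\mathcal S$, of the open sets

$$\{x:\ x_i>u_i/2\text{ whenever }u_i>0\}.$$

On this union $W\le2n$.

Suppose now that $\omega=0$. Then $F$ is affine, and

$$\mathcal S=\{u\ge0:\ F(u)=y^*,\ \ u_i=0\text{ whenever }y_i^*>0\}$$

is a polyhedron. Hoffman's theorem [20] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. With (8), it gives the first assertion.

If $0\in\mathcal S$, then $W=0$. Otherwise, let $\delta>0$ be the smallest positive entry of any vertex of $\mathcal S$. Choose $\varepsilon_*$ so that $\operatorname{dist}(x,\mathcal S)\le\delta/(8n+8)$ on $\mathcal X(\varepsilon_*)$.

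The point $\hat x\in\mathcal S$ nearest to such an $x$ dominates, componentwise, a convex combination of at most $n+1$ vertices. The vertices of weight at least $1/(2n+2)$ carry at least half of the total weight. Let $u\in\mathcal S$ be their normalized combination. Then $u\le2\hat x$, and every positive entry of $u$ is at least $\delta/(2n+2)$. Thus $x_i\ge u_i/4$ whenever $u_i>0$, and $W(x)\le4n$. □

We can now prove the main result. From here on, $F$ is again the original map. We write $[x]_+$ and $[x]_-$ for the positive and negative parts of $x$, and minima of vectors are componentwise.

**Theorem 3.7.** *For every $\lambda\in(0,4)$ there are constants $0<c_1\le\eta_1<1$ with the following property. Assume H1–H3. Let $x_0>0$, $x^*\in\mathcal S$ and $L\ge1$, and let $\varepsilon_0>0$ satisfy $\varepsilon_0\ge f(x_0)-f_*$. Put*

$$D=L+\sum_{i=1}^n\min\Big\{\psi\Big(\frac{x_i^*}{x_{0,i}}\Big),\ \frac{x_i^*}{x_{0,i}}+L\Big\}.$$

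*Take $\Omega=1$ if $\omega=0$, and any $\Omega\ge1+\omega\max\{\|x\|_\infty:x\in\mathcal X(4\varepsilon_0)\}$ otherwise. Run Algorithm 3.1 with positive parameters such that*

$$\theta\le\frac{c_1}{\Omega^2D},\qquad \gamma\Lambda\le\theta^4,\qquad \mu_0=\frac{4\gamma\Omega^2\varepsilon_0}{\eta_1}\le\theta\min_ix_{0,i}^2. \tag{22}$$

*(a) For $0\le k\le2L/\theta$,*

$$f([x_k]_+)-f_*\le\frac{8\varepsilon_0}{(1+\theta)^k},\qquad \Lambda\,\big\|\min\{x_k,F(x_k)/\Lambda\}\big\|^2\le\frac{12\varepsilon_0}{(1+\theta)^k}. \tag{23}$$

*At $k=\lfloor2L/\theta\rfloor$ we have $(1+\theta)^k\ge e^L$.*

*(b) There is $L_*$, depending only on $F$ and $\varepsilon_0$, such that the following holds. If also $L\ge L_*$ and $\theta\le c_1/(\Omega^2n)$, then (23) holds for every $k$, and $\operatorname{dist}(x_k,\mathcal S)\to0$.*

Once $\theta$ is chosen, every sufficiently small $\gamma$ satisfies (22).

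*Proof.* We apply Lemmas 3.4 and 3.5 to $\gamma F$, whose error function is $\gamma E$. The constant $\omega$ is unchanged, and (11) holds. Let $J$ be the set of indices for which the second entry attains the minimum in the definition of $D$, and let $m=|J|$. Then

$$D=V(x_0)+(m+1)L.$$

Put $\mathcal H_k=\gamma E(x_k)/\mu_k+2\theta V(x_k)$. By (22), condition (13) holds at $k=0$, and $\mathcal H_0\le\eta/4+2\theta V(x_0)$.

Suppose that (13) holds at step $k$ and $\mathcal H_k\le\eta$. Then

$$x_k\in\mathcal X\big(4\varepsilon_0(1+\theta)^{-k}\big). \tag{24}$$

The set $\mathcal X(4\varepsilon_0)$ also contains $x_0$ and $\mathcal S$, and $\sqrt{\mu_k}\le\|x_0\|_\infty$. Hence $(x_k,\mu_k)$ is admissible, and both lemmas apply. By induction, for $k\le2L/\theta$, condition (13) holds and

$$\mathcal H_k\le\frac\eta4+2\theta V(x_0)+C(m+1)\theta^2k\le\frac\eta4+C\theta D\le\frac\eta2,$$

provided that $c_1/\eta_1$ is small enough. Thus (24) holds for these $k$.

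We now deduce (23) from (13) and (24). Write $x=x_k$ and $d=F(x)-y^*$. By (13), $\Lambda[x]_-\le64\gamma\Lambda y^*\le y^*$. Consequently, $\min\{x_i,y_i^*/\Lambda\}^2\le|x_i|y_i^*/\Lambda$ for every $i$. With (8), this gives

$$\big\|\min\{x,F(x)/\Lambda\}\big\|\le\Big(\frac1\Lambda\sum_i|x_i|y_i^*\Big)^{1/2}+\Big(\frac{2B(x)}\Lambda\Big)^{1/2}\le\Big(\frac{3E(x)}\Lambda\Big)^{1/2}.$$

Moreover,

$$B([x]_+)\le B(x)+d^T[x]_-+\frac\Lambda2\|[x]_-\|^2\le2B(x)+\Lambda\|[x]_-\|^2\le2B(x)+(y^*)^T[x]_-.$$

Hence $f([x]_+)-f_*\le2E(x)$, and (23) follows. The last assertion of (a) holds because $\theta$ is small.

For (b), let $L_*=\ln(4\varepsilon_0/\varepsilon_*)$, with $\varepsilon_*$ from Lemma 3.6, and let $k_0=\lfloor2L/\theta\rfloor$. For $k\ge k_0$ we use the potential

$$\widehat{\mathcal H}_k=\gamma E(x_k)/\mu_k+2\theta W(x_k).$$

By (24), $W(x_{k_0})\le4n$. Thus $\widehat{\mathcal H}_{k_0}\le\eta/2+8n\theta\le\eta$.

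Suppose that (13) holds at some $k\ge k_0$ and $\widehat{\mathcal H}_k\le\eta$. Then (24) holds, the pair $(x_k,\mu_k)$ is admissible, and $W(x_k)\le4n$. Apply Lemma 3.5 with $J=\{1,\dots,n\}$ and a solution attaining $W(x_k)$. We get

$$\widehat{\mathcal H}_{k+1}\le(1-\theta)\widehat{\mathcal H}_k+2\theta^2W(x_k)+C(n+1)\theta^2\le(1-\theta)\eta+Cn\theta^2\le\eta,$$

again if $c_1/\eta_1$ is small enough. Lemma 3.4 preserves (13). Therefore (23) and (24) hold for every $k$, and Lemma 3.6 gives $\operatorname{dist}(x_k,\mathcal S)\to0$. □

## 4. Iteration bounds and local rate

In this section we specialize Theorem 3.7. With the largest permitted $\theta$, it reduces the error bounds (23) by the factor $e^{-L}$ in $O(\Omega^2DL)$ iterations. Any upper bound on $D$ can be used to choose $\theta$. Two cases are worth recording.

- *Cold start.* If $x_0\ge x^*$, then $D\le3nL$, and the count is $O(\Omega^2nL^2)$.
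- *Warm start.* Suppose that $x^*$ has $m$ zero components and that $\sum_{x_i^*>0}\psi(x_i^*/x_{0,i})\le K$. Then the count is $O\big(\Omega^2(K+(m+1)L)L\big)$, which does not involve $n$.

For linear problems, all parameters can be written in terms of the data and a bound on one solution. Let $\mathbf 1$ denote the vector of ones.

**Corollary 4.1.** *Let $F(x)=Mx+q$ with $M$ symmetric positive semidefinite. Suppose that (1) has a solution with $\|x^*\|_\infty\le R$, where $R>0$. Let $\Lambda>0$ satisfy $\Lambda\ge\|M\|_\infty+\|q\|_\infty/R$. For $\varepsilon\in(0,1)$, set*

$$L=\ln\frac{12n}{\varepsilon^2},\qquad \theta=\frac{c_1}{3nL},\qquad \gamma=\frac{\theta^4}{\Lambda},\qquad \mu_0=\frac{4n\theta^4R^2}{\eta_1},\qquad x_0=R\mathbf 1.$$

*After $k=\lfloor2L/\theta\rfloor=O(n\ln^2(2n/\varepsilon))$ iterations of Algorithm 3.1,*

$$\big\|\min\{x_k,(Mx_k+q)/\Lambda\}\big\|\le\varepsilon R,\qquad f([x_k]_+)-f_*\le\varepsilon^2\Lambda R^2.$$

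*Proof.* Hypotheses H1–H3 hold with $\omega=0$, since $\|M\|\le\|M\|_\infty$. Convexity gives

$$f(x_0)-f_*\le F(x_0)^T(x_0-x^*)\le n\Lambda R^2,$$

and we take this bound as $\varepsilon_0$. We have $D\le3nL$. The last condition in (22) becomes $4n\theta^3\le\eta_1$, which holds. The result follows from Theorem 3.7(a). □

A quadratic penalty extends this bound to all monotone linear problems, including the optimality conditions of linear and convex quadratic programs.

**Corollary 4.2.** *Let $M+M^T$ be positive semidefinite. Suppose that the linear problem with data $(M,q)$ has a solution with $\|x^*\|_1+\|Mx^*+q\|_1\le R$, where $R\ge1$, and let $\varepsilon\in(0,1)$. Applied to a symmetric problem of order $2n$, Algorithm 3.1 yields $x\ge0$ with*

$$Mx+q\ge-4R\varepsilon\,\mathbf 1,\qquad x^T(Mx+q)\le2R\varepsilon$$

*in $O\big(n\ln^2\big(nR(2+\|M\|+\|q\|)/\varepsilon\big)\big)$ iterations.*

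*Proof.* Put $\varrho=Mx+q-y$, and consider the convex quadratic function

$$f(x,y)=x^T(Mx+q)+\frac{\|\varrho\|^2}{2\varepsilon}+\varepsilon\mathbf 1^T(x+y).$$

For $x,y\ge0$, monotonicity gives

$$x^T(Mx+q)\ge(x^*)^T(Mx+q)\ge-R\|\varrho\|.$$

Thus $f(x,y)\ge\varepsilon\|(x,y)\|_1-\varepsilon R^2/2$ on the orthant, while $f(x^*,Mx^*+q)\le\varepsilon R$. Hence $f$ has a minimizer on the orthant whose $1$-norm is at most $2R^2$.

Apply Corollary 4.1 to $\nabla f$. Within the stated number of iterations, it gives $(x,y)\ge0$ with $f(x,y)\le2\varepsilon R$. Then $x^T(Mx+q)\le2\varepsilon R$ and $\|\varrho\|^2/(2\varepsilon)-R\|\varrho\|\le2\varepsilon R$. The last inequality implies $\|\varrho\|\le4R\varepsilon$. □

At a regular solution, the slow decrease of $\mu_k$ does not prevent fast final convergence.

**Corollary 4.3.** *Assume the conditions of Theorem 3.7(b). Suppose that $x^*+F(x^*)>0$ and that the principal submatrix of $F'(x^*)$ indexed by $\{i:x_i^*>0\}$ is nonsingular. Then $x_k\to x^*$, and there is a problem-dependent constant $K$ such that, for all large $k$,*

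$$\|x_{k+1}-x^*\|\le K\big(\mu_k+\|x_k-x^*\|\big)\|x_k-x^*\|.$$

*Proof.* By H1 and H2, $F'$ is locally Lipschitz continuous. No pair $(x_i,\gamma F_i(x))$ vanishes near $x^*$, so $\Phi'_{\lambda\mu}(x)$ is Lipschitz continuous in $(x,\mu)$ near $(x^*,0)$.

The $i$-th row of $\Phi_\lambda'(x^*)$ is $-2\sigma\gamma\nabla F_i(x^*)^T$ if $x_i^*>0$, and $-2\sigma e_i^T$ otherwise. This matrix is nonsingular. Hence $x^*$ is isolated in the convex set $\mathcal S$, so $\mathcal S=\{x^*\}$ and $x_k\to x^*$. The estimate follows from

$$x_{k+1}-x^*=\Phi'_{\lambda\mu_k}(x_k)^{-1}\big[\Phi'_{\lambda\mu_k}(x_k)(x_k-x^*)-\Phi_\lambda(x_k)\big].\qquad\square$$

**Remark 4.4.** The term $\mu_k$ cannot be dropped from the local analysis of (2). For $n=1$ and $F(x)=x-1$, expansion at the solution gives

$$x_{k+1}-1=\Big(\frac\lambda2\mu_k+O\big(\mu_k^2+|x_k-1|\big)\Big)(x_k-1).$$

Suppose that $\mu_k$ is geometric and that a run converges $q$-quadratically without terminating. Then $|x_k-1|=o(\mu_k)$, which contradicts this expansion. The $q$-quadratic rate stated in [5, Lemma 3.5] therefore needs a condition linking $\mu_k$ to the error. Our proofs do not use that lemma.

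## 5. Concluding remarks

Under H1–H3, Theorem 3.7 answers the questions left open in [5]. Every $\lambda\in(0,4)$ can be used, a geometric sequence with ratio close to one is sufficient, and after a scalar rescaling no line search is needed. For symmetric positive semidefinite linear problems, the resulting iteration bound is polynomial and contains no condition number.

The parameters in (22) come from a worst-case analysis. We have not optimized the constants or tested them numerically.

Three questions remain open. The first is whether the rescaling can be omitted. The second is whether a polynomial bound holds when (2) is applied directly to a nonsymmetric monotone map, since our descent argument uses the potential $f$. The third is whether the factor $n$ in Corollary 4.1 can be reduced to $\sqrt n$.
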